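# On the Cost of Removing Cycles from Parametric Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the cycles of a simple parametric Markov decision process (pMDP) can be removed without changing the set of parameter values that satisfy a reachability constraint. For simple parametric Markov chains, polynomial size suffices. We prove that for pMDPs it does not, even with a single parameter. There are simple one-parameter pMDPs of size $O(m^2)$ for which every equivalent simple acyclic pMDP with rational constants and threshold has size greater than $2^{m-2}$. The bound is unconditional, and rests on algebraic conjugacy between boundary points of the feasible set. With two parameters, it holds for real constants too. With arbitrarily many parameters, the worst-case cost for pMDPs of size $n$ is $2^{\Theta(n)}$. In contrast, for rational input and a permitted error of volume $\varepsilon$, cycles can be removed in time polynomial in the input length and $\log(1/\varepsilon)$.

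## 1 Introduction

Markov decision processes (MDPs) combine probabilistic branching with non-deterministic choice. In a *parametric* MDP (pMDP), some probabilities are unknown, and one unknown may label many transitions. Parametric Markov chains (pMCs) are the special case without choice [4]. A typical constraint demands that every scheduler reach the target with probability at most $\frac12$. The parameter values that satisfy it form the *feasible region*, which is what parameter synthesis sets out to describe. We consider *simple* models, whose non-constant probabilities have the form $x$ or $1-x$.

Winkler, Junges, Pérez and Katoen showed that cycles contribute nothing to the feasible regions of pMCs. Every such region in the open unit cube is also the region of a simple acyclic pMC, computable in polynomial time when the number of parameters is fixed [21, Sect. 5]. Their ETR-hardness results for pMDPs need no cycles either. This suggests a question that, to our knowledge, has not been raised:

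> *Is the feasible region of every simple pMDP also the feasible region of a small simple acyclic pMDP?*

The acyclic model has much freedom here. It shares only the parameters with the original, and its reachability probabilities need only lie on the correct side of the threshold.

This paper answers the question negatively; Table 1 collects the results. The main result is an exponential lower bound for a **single parameter**, against acyclic models with rational constants of any bit-size. A second parameter extends the bound to real constants. For arbitrarily many parameters we obtain a bound that is tight up to the constant in the exponent. All three bounds also apply to models that keep cycles, provided that each strongly connected component has few choices. Finally, we show that the obstacle is exactness: up to an exponentially small volume, cycles can be removed from rational models in polynomial time.

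The idea for one parameter is as follows. In a model with rational constants, a scheduler that is optimal at a boundary point of the region is also optimal at every algebraically conjugate boundary point. In an acyclic model, a last decision compares two fixed polynomials. We deduce that a small acyclic model yields a low-degree polynomial that is non-negative on many whole conjugacy classes of boundary points, and non-positive on many as well. Cycles, however, let a pMDP take the same decisions in different orders at different conjugates. This interleaves the classes so thoroughly that no such polynomial exists.

**Related work.** The closest work is [21], with journal version [13]. Its translation of polynomial inequalities into acyclic pMCs goes back to Chonev [3]. Engelen, Pérez and Rao [5] extend that translation to algebraic branching programs. Together with small branching programs for the determinant [15], this removes cycles from simple pMCs at polynomial cost for any number of parameters. Strongly connected components of pMCs are also eliminated in practice [10, 19].

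Acyclic pMDPs resemble tropical circuits, for which exponential lower bounds are known [11, 12]. Hertrich and Loho [8] give such bounds for input-convex neural networks, and Hertrich and Stargalla [9] for tropical circuits with scalar multiplication. These results concern the values of piecewise linear functions of a growing number of inputs. In our setting the pieces may be non-linear, only one threshold comparison is prescribed, and there may be just one input. Feinberg and Huang [6] show that value iteration is not strongly polynomial. That is a bound for one algorithm, whereas ours concern every simple acyclic model.

Our constructions borrow several tools. The folding gadget adapts the tent maps of Telgarsky [20] and Yarotsky [23], and is in the spirit of Klee–Minty cubes [14]. We simulate coins by rejection sampling, as Mossel and Peres do [17]. The irreducibility criterion we use is due to Cavachi et al. [1, 2].

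## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\mathbf 1_I\in\{0,1\}^m$ for the indicator vector of $I\subseteq[m]$. Distances are in the maximum norm, and degrees are total degrees. Throughout, $\mathbb F$ is $\mathbb Q$ or $\mathbb R$.

**Definition 1 (Simple pMDP).** A *simple pMDP* $\mathcal M=(S,X,\mathit{Act},s_\iota,P)$ has finite sets of states $S$ and parameters $X$, an initial state $s_\iota$, and a finite non-empty set of actions $\mathit{Act}(s)$ at each state. For $a\in\mathit{Act}(s)$, either $P(s,a,\cdot)$ is a constant distribution on $S$, or it assigns $x$ and $1-x$ to two distinct states, for some $x\in X$. We assume a given set of absorbing target states.

The *size* of $\mathcal M$ is $|\mathcal M|=\sum_s|\mathit{Act}(s)|$. The model is *acyclic* if its only cycles are the self-loops of absorbing states. It is a *pMC* if every state has one action.

**Schedulers and solution functions.** A *scheduler* selects one action per state. Such schedulers suffice for optimal reachability [18], and we denote their set by $\Sigma$. For an instantiation $\mathit{val}\in[0,1]^X$, let $\mathit{sol}^\sigma_s[\mathit{val}]$ be the probability of reaching a target from $s$ under $\sigma$. Its maximum and minimum over $\Sigma$ are $\mathit{maxsol}_s$ and $\mathit{minsol}_s$. We omit the subscript if $s=s_\iota$.

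The instantiations in $(0,1)^X$ are the *graph-preserving* ones. A scheduler *reaches* $s$ if the graph it induces has a path from $s_\iota$ to $s$. The following facts are standard. All proofs not given in the main text are in Appendix A.

**Lemma 2.** *Let $\mathcal M$ be a simple pMDP with constants in $\mathbb F$. On $(0,1)^X$ the following hold.*

1. *Each $\mathit{sol}^\sigma_s$ equals $g/h$ for some $g,h\in\mathbb F[X]$ of degree at most $|S|$ with $h>0$. In particular, $\mathit{maxsol}_s$ and $\mathit{minsol}_s$ are continuous.*
2. *If $\sigma$ attains $\mathit{maxsol}$ at $\mathit{val}$, then it attains $\mathit{maxsol}_s$ at $\mathit{val}$ for every state $s$ that it reaches. The same holds for $\mathit{minsol}$.*

We use Chonev's trick [3, 21] in the following form.

**Lemma 3.** *For every $p\in\mathbb F[X]$ with at most $t\ge1$ terms and degree at most $d\geq1$, there is a simple acyclic pMC of size $O(td)$, with constants in $\mathbb F$, whose solution function is $\frac12+\kappa p$ for some $\kappa>0$.*

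*Proof.* If $p=0$, toss a fair coin. Otherwise let $p=\sum_\alpha c_\alpha x^\alpha$ and $C=\sum_\alpha|c_\alpha|$. Select $\alpha$ with probability $|c_\alpha|/C$, and toss one parametric coin for each factor of $x^\alpha$. If all show heads, move to the target when $c_\alpha>0$ and to a sink when $c_\alpha<0$. Otherwise let a fair coin decide. This gives $\kappa=1/(2C)$. ∎

## 3 Problem landscape

**Definition 4 (Defined region).** A simple pMDP *defines $R\subseteq(0,1)^X$ over $\mathbb F$* if its constants lie in $\mathbb F$ and
$$R=\{\mathit{val}\in(0,1)^X\mid \mathit{opt}[\mathit{val}]\bowtie\lambda\}$$
for some $\mathit{opt}\in\{\mathit{maxsol},\mathit{minsol}\}$, some ${\bowtie}\in\{<,\le,\ge,>\}$ and some $\lambda\in\mathbb F$.

This covers both quantifiers over schedulers. In our lower bounds, the competing model may choose its own quantifier, relation and threshold. Agreement on $[0,1]^X$ implies agreement on $(0,1)^X$, so the lower bounds carry over to all well-defined instantiations.

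Given $\lambda$, write $\mathit{sol}^\sigma=g_\sigma/h_\sigma$ as in Lemma 2 and put
$$p_\sigma=g_\sigma-\lambda h_\sigma. \tag{1}$$
The signs of these polynomials determine membership in $R$.

**Models with small components.** We prove the lower bounds for a measure that also makes sense in the presence of cycles. Let $C(s)$ be the strongly connected component (SCC) of $s$, which is $\{s\}$ if $s$ lies on no cycle.

**Definition 5 (Local scheduler count).** $K(\mathcal M)$ is the number of pairs $(s,\rho)$, where $s$ is a state and $\rho$ selects one action for each state of $C(s)$.

We have $|S|\le|\mathcal M|\le K(\mathcal M)$, and **$K(\mathcal M)=|\mathcal M|$ for acyclic models**. If states have at most two actions and each SCC has at most $c$ states with a choice, then $K(\mathcal M)\le2^c|\mathcal M|$.

| Simple model of size $n$ | Constants | Region preserved | Worst-case simple acyclic size |
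|---|---|---|---|
| pMC | rational | exactly | polynomial [21, 5, 15] |
| pMDP, one parameter | rational | exactly | $2^{\Omega(\sqrt n)}$ (Thm. 12) |
| pMDP, two parameters | rational or real | exactly | $2^{\Omega(\sqrt n)}$ (Thm. 16) |
| pMDP, any number of parameters | rational or real | exactly | $2^{\Theta(n)}$ (Prop. 6, Thm. 17) |
| pMDP, any number of parameters | rational | up to volume $\varepsilon$ | polynomial in input length and $\log\frac1\varepsilon$ (Thm. 19) |

*Table 1. The cost of removing cycles.*

Enumerating the schedulers gives an upper bound.

**Proposition 6.** *Every region defined over $\mathbb F$ by a simple pMDP of size $n$ is defined over $\mathbb F$ by a simple acyclic pMDP of size $2^{O(n)}$.*

*Proof.* There are at most $2^n$ schedulers. Each $p_\sigma$ has degree at most $n$ in at most $n$ parameters, hence at most $4^n$ terms. Apply Lemma 3 to each $p_\sigma$, and let a new initial state choose among the resulting chains. Keep $\mathit{opt}$ and $\bowtie$, and use the threshold $\frac12$. ∎

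## 4 The expressiveness of acyclic pMDPs

This section gives a necessary condition for a region to have a small acyclic model. The condition refers only to the region. We write $\partial R$ for the boundary of $R$ within $(0,1)^X$.

**Definition 7.** A non-empty set $Z\subseteq\mathbb R^X$ is *$\mathbb F$-irreducible* if, whenever a product of two polynomials in $\mathbb F[X]$ vanishes on $Z$, one of the factors vanishes on $Z$.

For instance, a facet of a polytope is $\mathbb R$-irreducible. A non-empty set of real roots of one irreducible polynomial in $\mathbb Q[u]$ is $\mathbb Q$-irreducible, because a rational polynomial that vanishes at one of them vanishes at all of them.

**Theorem 8 (Separation).** *Let a simple pMDP $\mathcal M$ define $R$ over $\mathbb F$, and let $K=K(\mathcal M)$. Let $(Z_\omega)_{\omega\in\Omega}$ be a finite non-empty family of $\mathbb F$-irreducible subsets of $\partial R$. Then there are a non-zero $q\in\mathbb F[X]$ of degree at most $2K$ and sets $A,B\subseteq\Omega$, not necessarily disjoint, such that $|A|,|B|\ge|\Omega|/(2K)$ and*
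$$q\ge0\text{ on }Z_\omega\text{ for all }\omega\in A,\qquad q\le0\text{ on }Z_\omega\text{ for all }\omega\in B.$$

*Proof.* We treat $\mathit{opt}=\mathit{maxsol}$. For $\mathit{minsol}$, exchange $A$ and $B$ at the end.

*Step 1: one scheduler per set.* If none of the non-zero polynomials in (1) vanishes at a point, then membership in $R$ is constant near that point. So their product vanishes on $\partial R$. By irreducibility, each $\omega$ has a scheduler $\tau_\omega$ such that $p_{\tau_\omega}$ is a non-zero polynomial vanishing on $Z_\omega$.

By continuity, $\mathit{maxsol}=\lambda$ on $\partial R$. Hence $\tau_\omega$ attains $\mathit{maxsol}$ on all of $Z_\omega$. Lemma 2 gives
$$\mathit{sol}^{\tau_\omega}_s=\mathit{maxsol}_s\ \text{ on }Z_\omega\qquad\text{whenever }\tau_\omega\text{ reaches }s. \tag{2}$$

*Step 2: discarding rare behaviour.* The *class* of a pair $(s,\rho)$ from Definition 5 consists of the indices $\omega$, not yet discarded, such that $\tau_\omega$ reaches $s$ and agrees with $\rho$ on $C(s)$. While some non-empty class has fewer than $|\Omega|/(2K)$ members, discard all its members. This happens at most once per pair. So more than $|\Omega|/2$ indices survive, and in the end every non-empty class has at least $|\Omega|/(2K)$ members.

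*Step 3: finding the polynomial.* Call $s$ *ambiguous* if there are survivors $\omega,\omega'$ whose schedulers both reach $s$, and for which $\mathit{sol}_s^{\tau_\omega}$ and $\mathit{sol}_s^{\tau_{\omega'}}$ differ as functions on $(0,1)^X$.

Suppose that $s_\iota$ is not ambiguous. Then all survivors have the same solution function. For any survivor $\omega$, the polynomial $q=p_{\tau_\omega}$ therefore vanishes on the sets of all survivors. Let $A=B$ be the set of survivors.

Otherwise, choose an ambiguous state $s$ from which no ambiguous state outside $C(s)$ is reachable. This is possible because the SCCs form an acyclic graph. Consider two members of the class of some pair $(s,\rho)$. Started in $s$, their chains behave identically until they leave $C(s)$. Each state they can enter on leaving is reached by both schedulers and is not ambiguous. So the two members have the same solution function at $s$.

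As $s$ is ambiguous, there are thus two non-empty classes $A$ and $B$ at $s$ with different solution functions $f_A$ and $f_B$. By (2), we have $f_A=\mathit{maxsol}_s\ge f_B$ on $Z_\omega$ for $\omega\in A$. Likewise $f_B\ge f_A$ on $Z_\omega$ for $\omega\in B$. Write $f_A=g_A/h_A$ and $f_B=g_B/h_B$ as in Lemma 2, and take $q=g_Ah_B-g_Bh_A$. ∎

**Example 9.** The region $\sum_{i=1}^n|x_i-\frac12|\le\frac14$ has $2^n$ facets. Yet it has an acyclic model of size $O(n)$: draw $i$ uniformly, and then choose between the success probabilities $x_i$ and $1-x_i$. So the number of boundary pieces does not by itself force a large model. Here $q=x_1-\frac12$ separates half of the facets from the other half.

## 5 A pMDP that reorders its decisions

We specify pMDPs by their Bellman equations. An equation $s=\sum_ip_is_i$ means that $s$ moves to $s_i$ with probability $p_i$. The value $1$ stands for the target, missing probability goes to a sink, and $\max$ is a choice between two actions.

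**Folding.** A *stage* is a triple of states whose values are obtained from those of another triple by
$$\Phi(a,b,c)=\Big(\max\big(\tfrac a2,\tfrac b2\big),\ \ \tfrac a4+\tfrac b4+\tfrac c8,\ \ \tfrac c8\Big).$$
A stage contains one binary choice. Each of its states moves to the sink with probability at least $\frac38$.

For $\xi\in[0,1]$, let $t_0=2\xi-1$ and $t_{i+1}=2|t_i|-1$. For a word $w\in\{0,1\}^\ell$, let $D_w$ be the set of $\xi\in(0,1)$ such that, for all $i\in[\ell]$, we have $t_{i-1}>0$ if $w_i=1$ and $t_{i-1}<0$ if $w_i=0$. By induction on $\ell$, the sets $D_w$ are the $2^\ell$ open dyadic intervals of length $2^{-\ell}$, and $t_\ell$ maps each of them affinely onto $(-1,1)$.

**Lemma 10.** *Let $(a_i,b_i,c_i)=\Phi^i(\xi,1-\xi,1)$. Then*
$$c_i=8^{-i},\qquad a_i-b_i=c_it_i,\qquad a_i+b_i+\tfrac{c_i}2(1+t_i^2)=2^{1-i}\big(1-\xi(1-\xi)\big).$$

Thus, in a sequence of $\ell$ stages, the optimal choices spell the word $w$ with $\xi\in D_w$.

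**Reordering.** Let $m,k\ge1$ and $n=mk$. The pMDP $\mathcal M_{m,k}$ has parameters $x,y_1,\dots,y_m$, and $m$ *blocks* of $k$ stages each. Capital letters below denote triples of states, and equations are read componentwise. Let $U_0=(x,1-x,1)$, let $V_0$ be another name for $U_m$, and for $j\in[m]$ let
$$\begin{aligned}
E_j&=y_jU_{j-1}+(1-y_j)V_{j-1}, &\qquad O_j&=\Phi^k(E_j),\\
U_j&=y_jO_j+(1-y_j)U_{j-1}, & V_j&=y_jV_{j-1}+(1-y_j)O_j.
\end{aligned}$$
Block $j$ consists of the $k$ stages that compute $O_j$. With $V_m=(a,b,c)$, the initial state is
$$s_\iota=\tfrac14a+\tfrac14b+\tfrac5{32}c+2^{-n-1}x(1-x).$$
The last term uses one auxiliary state. The pMDP is simple, has size $O(n)$, and has $O(m)$ states with parametric transitions.

A scheduler is a word $\sigma\in\{0,1\}^n$, where $1$ selects the first argument of $\max$. For $I\subseteq[m]$, let $\sigma_I$ be the concatenation, in increasing order, of its choices in the blocks from $I$.

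At $y=\mathbf 1_I$, the triple $(x,1-x,1)$ passes first through the blocks in $I$, along the $U_j$, and then through the other blocks, along the $V_j$. So $V_m=\Phi^n(x,1-x,1)$ for every $I$. Put
$$\lambda^*=2^{-n-1},\qquad\gamma=8^{-n}/128,\qquad\eta=\gamma/(8m).$$
Lemma 10 gives
$$\mathit{maxsol}[\xi,\mathbf 1_I]=\lambda^*+4\gamma\,(1-4t_n^2). \tag{3}$$
The value therefore crosses $\lambda^*$ under each of the $2^n$ schedulers, at a point of $D_{\sigma_I}$. This behaviour survives small perturbations.

**Lemma 11.** *For all $I\subseteq[m]$ and $\sigma\in\{0,1\}^n$ there is a closed interval $G_{I,\sigma}\subseteq D_{\sigma_I}\cap[\eta,1-\eta]$, with distinct endpoints $\xi^+$ and $\xi^-$, that has the following property. If $\xi\in G_{I,\sigma}$ and $\mathit{val}\in[0,1]^{m+1}$ is within distance $\eta$ of $(\xi,\mathbf 1_I)$, then*

1. *$\sigma$ attains $\mathit{maxsol}$ at $\mathit{val}$, and*
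2. *$\mathit{maxsol}[\mathit{val}]\ge\lambda^*+3\gamma$ if $\xi=\xi^+$, and $\mathit{maxsol}[\mathit{val}]\le\lambda^*-3\gamma$ if $\xi=\xi^-$.*

## 6 Removing cycles with a fixed number of parameters

### 6.1 One parameter

The main result of the paper is:

**Theorem 12.** *For every $m\ge1$ there are a simple one-parameter pMDP $\mathcal N_m$ of size $O(m^2)$ and a threshold $\lambda_m$, with all numbers rational and of bit-size polynomial in $m$, such that the following holds. Every simple pMDP $\mathcal M'$ that defines*
$$R_m=\{u\in(0,1)\mid\mathit{maxsol}^{\mathcal N_m}[u]\le\lambda_m\}$$
*over $\mathbb Q$ has $K(\mathcal M')>2^{m-2}$. In particular, if $\mathcal M'$ is acyclic, then $|\mathcal M'|>2^{m-2}$.*

**From many coins to one.** Take $k=m$, so that $n=m^2$. For $0\le i\le2m$ and $H\subseteq\{0,\dots,2m\}$, define
$$\mu_i(u)=\eta^{(2m-i)^2}u^i,\qquad\pi_H(u)=\sum_{i\in H}\mu_i(u)\Big/\sum_{i=0}^{2m}\mu_i(u).$$
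A coin of bias $\pi_H(u)$ can be simulated by a simple pMC with $O(m)$ states (see Appendix A.3). We obtain $\mathcal N_m$ from $\mathcal M_{m,m}$ in two steps.

- Replace every parametric coin by such a simulation, using $x=\pi_{\{2,4,\dots,2m\}}$ and $y_j=\pi_{\{2j-1,2j\}}$.
- Prepend a coin of bias $\pi_{\{1,\dots,2m\}}$, which leads to the old initial state on success and to the sink on failure.

The schedulers are still the words $\sigma\in\{0,1\}^n$. Write $f_\sigma$ for the solution function of $\sigma$ in $\mathcal N_m$, and $\sigma^{(j)}\in\{0,1\}^m$ for its $j$-th block. Because of the prepended coin, $f_\sigma(u)\to0$ as $u\to0$.

As $u$ grows, it passes through $m$ separate scales. On the $j$-th scale, $y$ is close to $\mathbf 1_{\{j\}}$, while $x$ sweeps almost all of $(0,1)$.

**Lemma 13.** *There are pairwise disjoint open intervals $J_{j,w}\subseteq(0,1)$, for $j\in[m]$ and $w\in\{0,1\}^m$, with the following property. For all $\sigma$ and $j$, the interval $J_{j,\sigma^{(j)}}$ contains a closed interval on which $\sigma$ attains $\mathit{maxsol}^{\mathcal N_m}$. This value is greater than $\lambda^*+\gamma$ at one end of that interval, and smaller than $\lambda^*-\gamma$ at the other.*

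Let $|\lambda-\lambda^*|\le\gamma$. Each of these closed intervals then contains a boundary point of the region $\{\mathit{maxsol}\le\lambda\}$. Choose one, and call it $u_{j,\sigma}\in J_{j,\sigma^{(j)}}$. It satisfies $f_\sigma(u_{j,\sigma})=\lambda$. Put
$$Z_\sigma(\lambda)=\{u_{1,\sigma},\dots,u_{m,\sigma}\}.$$
A suitable threshold makes these $m$ points conjugate, for all $\sigma$ at once.

**Lemma 14.** *There is a rational $\lambda_m$ of bit-size polynomial in $m$, with $|\lambda_m-\lambda^*|\le\gamma$, such that $Z_\sigma(\lambda_m)$ is $\mathbb Q$-irreducible for every $\sigma$.*

For uniformly random $\sigma$, the $m$ intervals that contain these points are chosen independently. This rules out a separating polynomial of low degree.

**Lemma 15.** *Let $|\lambda-\lambda^*|\le\gamma$ and $d\ge1$. Let $q\in\mathbb R[u]$ be non-zero of degree at most $d$, and let $A,B\subseteq\{0,1\}^n$ have at least $2^n/d$ elements each. Suppose that $q\ge0$ on $Z_\sigma(\lambda)$ for $\sigma\in A$, and $q\le0$ on $Z_\sigma(\lambda)$ for $\sigma\in B$. Then $d>2^{m-1}$.*

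*Proof.* Let $A_j,B_j\subseteq\{0,1\}^m$ be the projections of $A$ and $B$ to block $j$. Put $\delta_j=|A_j\cap B_j|/2^m$ and $r=d/2^m$.

If $w\in A_j\cap B_j$, then $q$ takes a non-negative and a non-positive value on $J_{j,w}$, so it has a root there. These intervals are pairwise disjoint. Hence $\sum_j\delta_j\le r$.

From $|A_j|+|B_j|\le2^m(1+\delta_j)$ we get $\sqrt{|A_j||B_j|}\le2^{m-1}e^{\delta_j}$. A set is contained in the product of its projections, so
$$\frac{2^n}d\le\sqrt{|A||B|}\le\prod_{j=1}^m\sqrt{|A_j||B_j|}\le2^{n-m}e^r.$$
Thus $re^r\ge1$. Since $\frac12e^{1/2}<1$, it follows that $r>\frac12$. ∎

*Proof of Theorem 12.* The size and bit-size bounds follow from the construction and Lemma 14. By that lemma, Theorem 8 applies to $\mathcal M'$ with $\mathbb F=\mathbb Q$ and the $2^n$ sets $Z_\sigma(\lambda_m)\subseteq\partial R_m$. It yields $q$, $A$ and $B$ as in Lemma 15, with $d=2K(\mathcal M')$. Hence $2K(\mathcal M')>2^{m-1}$. ∎

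### 6.2 Two parameters

Conjugacy over $\mathbb Q$ does not constrain a model with arbitrary real constants. To handle these, we turn the threshold into a parameter.

Let $\mathcal M$ be $\mathcal N_m$ or $\mathcal M_{m,k}$. In both cases $0<\mathit{maxsol}<1$ on the open cube. The pMDP $\mathcal M^+$ has an additional parameter $z$ and the new initial state $\frac12s_\iota+\frac12(1-z)$, which needs one auxiliary state. With threshold $\frac12$, it defines
$$R^+(\mathcal M)=\{(\mathit{val},z)\mid\mathit{maxsol}^{\mathcal M}[\mathit{val}]\le z\}.$$
The boundary of this region contains the sets
$$Z^+_\sigma=\{(\mathit{val},\mathit{sol}^\sigma[\mathit{val}])\mid\mathit{val}\in(0,1)^X,\ \sigma\text{ attains }\mathit{maxsol}^{\mathcal M}\text{ at }\mathit{val}\}.$$
By Lemmas 11 and 13, every $\sigma$ attains $\mathit{maxsol}$ on a non-empty open set. So a polynomial $p$ vanishes on $Z_\sigma^+$ exactly if $p(X,\mathit{sol}^\sigma)$ is zero in the field $\mathbb R(X)$. Therefore every $Z^+_\sigma$ is $\mathbb R$-irreducible.

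**Theorem 16.** *The simple two-parameter pMDP $\mathcal N_m^+$ has size $O(m^2)$. Every simple pMDP $\mathcal M'$ that defines $R^+(\mathcal N_m)$ over $\mathbb R$ has $K(\mathcal M')>2^{m-2}$.*

*Proof.* Apply Theorem 8 to the sets $Z^+_\sigma$ to obtain $q(u,z)$, $A$ and $B$. Choose $\lambda$ within distance $\gamma$ of $\lambda^*$ such that $q(\cdot,\lambda)$ is not the zero polynomial. As $Z_\sigma(\lambda)\times\{\lambda\}\subseteq Z^+_\sigma$, Lemma 15 applies with $d=2K(\mathcal M')$. ∎

## 7 Removing cycles with arbitrarily many parameters

With one switch parameter per stage, any subset of the stages can be put first. This yields a bound that matches Proposition 6.

**Theorem 17.** *The simple pMDP $\mathcal M_{n,1}^+$ has size $O(n)$ and $n+2$ parameters. Every simple pMDP $\mathcal M'$ that defines $R^+(\mathcal M_{n,1})$ over $\mathbb R$ has $K(\mathcal M')\ge2^{n/5-1}$.*

We use an inequality of Woodall [22] and of Hajela and Seymour [7]. For all $A,B\subseteq\{0,1\}^n$, with addition in $\mathbb Z^n$,
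$$|A+B|\ge(|A|\,|B|)^{\log_43}. \tag{4}$$

*Proof of Theorem 17.* Let $d=2K(\mathcal M')$. Apply Theorem 8 to the sets $Z^+_\sigma$ to obtain $q(x,y,z)$, $A$ and $B$. For $I\subseteq[n]$, let $A_I$ and $B_I$ be the projections of $A$ and $B$ to $I$.

Fix $I$. Choose $y\in(0,1)^n$ within distance $\eta$ of $\mathbf 1_I$, and $\lambda$ within distance $\gamma$ of $\lambda^*$, such that $q(\cdot,y,\lambda)$ is not the zero polynomial. This is possible because the admissible pairs $(y,\lambda)$ contain a non-empty open set.

By Lemma 11 and continuity, every $\sigma$ has a point $\xi\in D_{\sigma_I}$ with $(\xi,y,\lambda)\in Z_\sigma^+$. So $q(\cdot,y,\lambda)$ has a root in $D_w$ for each $w\in A_I\cap B_I$. Hence $|A_I\cap B_I|\le d$.

A vector $v\in A+B$ is determined by the set $I=\{i\mid v_i\ne1\}$ and the word $(v_i/2)_{i\in I}$, which lies in $A_I\cap B_I$. Together with (4), this gives
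$$2^nd\ \ge\ |A+B|\ \ge\ (2^n/d)^{\log_23}.$$
Thus $d^{\log_26}\ge(3/2)^n$. The claim follows from $\log_2(3/2)/\log_26>\frac15$. ∎

The bound does not depend on parameters being shared between states.

**Corollary 18.** *There are simple pMDPs of size $O(n)$, in which each parameter occurs at only one state-action pair, that define regions requiring simple acyclic pMDPs of size $2^{\Omega(n)}$, even over $\mathbb R$.*

*Proof.* In $\mathcal M^+_{n,1}$, decompose each distribution into binary branchings, and give each branching its own parameter. Consider the region $\{\mathit{maxsol}\le\frac12\}$ of the result, and an acyclic model that defines it. Replace each new parameter in that model by the original parameter, or by the original constant from $(0,1)$. The outcome is a simple acyclic pMDP of the same size that defines $R^+(\mathcal M_{n,1})$. Apply Theorem 17. ∎

## 8 Removing cycles approximately

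The lower bounds disappear once an exponentially small error is permitted. No assumption on the convergence rate of value iteration is needed for this.

**Theorem 19.** *Let a simple pMDP define $R$ over $\mathbb Q$. Given the pMDP, its constraint and $\varepsilon\in(0,1)$, one can compute a simple acyclic pMDP that defines over $\mathbb Q$ a region $R'$ with $\mathrm{vol}(R\,\triangle\,R')\le\varepsilon$. The running time is polynomial in the input length and $\log(1/\varepsilon)$.*

The proof is in Appendix A.4. The third identity of Lemma 10 lets an acyclic pMDP approximate $-t_i$ as well as $t_i$, up to a common offset and scale. Difference quotients then reveal the binary digits of the parameters. From these digits, a Boolean circuit decides whether a nearby rational point lies in $R$.

## 9 Conclusions

Cycles can be removed cheaply from simple pMCs, but not from simple pMDPs. Over the rationals, one parameter and one threshold already force an exponential gap. The gap persists if the new model may keep SCCs with few choices. Since it vanishes under approximation, its source is the exact algebraic structure of the boundary.

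Two questions remain open. For a fixed number of parameters, our bounds are $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$, and we do not know the correct exponent. We also do not know whether one parameter suffices when the acyclic model may use arbitrary real constants.

## A Full proofs

### A.1 Preliminaries

**Proof of Lemma 2.** For the first claim, let $Q$ be the transition matrix of $\sigma$, restricted to the non-target states that can reach a target. This set of states is the same throughout $(0,1)^X$, and all other states have a constant solution function. The spectral radius of $Q$ is below $1$, so $\det(\mathrm{Id}-Q)>0$. Its entries have degree at most one, and Cramer's rule gives the claim.

For the second claim, put $\Delta_s=|\mathit{opt}_s[\mathit{val}]-\mathit{sol}_s^\sigma[\mathit{val}]|$. The Bellman equations give
$$\Delta_s\ge\sum_{s'}P(s,\sigma(s),s')[\mathit{val}]\cdot\Delta_{s'}.$$
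Every transition has positive probability at $\mathit{val}$. So $\Delta_s=0$ propagates from $s_\iota$ to all states that $\sigma$ reaches. ∎

### A.2 A pMDP that reorders its decisions

**Proof of Lemma 10.** The identities hold for $i=0$. Suppose that $a-b=ct$ with $c>0$. Put $(a',b',c')=\Phi(a,b,c)$ and $t'=2|t|-1$. Then $a'=(a+b+c|t|)/4$, and so
$$a'-b'=\tfrac c4|t|-\tfrac c8=c't'.$$
Moreover,
$$a'+b'+\tfrac{c'}2(1+t'^2)=\tfrac{a+b}2+\tfrac c4|t|+\tfrac c8+\tfrac c{16}(2-4|t|+4t^2)=\tfrac12\Big(a+b+\tfrac c2(1+t^2)\Big).$$
The lemma follows by induction. ∎

**Proof of Lemma 11.** *Perturbation.* A path of $\mathcal M_{m,k}$ that avoids stage states contains at most $2m+1$ parametric states. Each visit to a stage state ends in the sink with probability at least $\frac38$. So for every scheduler and every instantiation in $[0,1]^{m+1}$, the run is absorbed almost surely, and its expected number of parametric steps is at most $\frac83(2m+1)\le8m$.

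Couple the runs of one scheduler under two instantiations at distance at most $\eta$. They separate with probability at most $\eta$ per parametric step, hence with probability at most $8m\eta=\gamma$ in total. Therefore each $\mathit{maxsol}_s$ differs by at most $\gamma$ between the two instantiations.

*The interval.* Let $w=\sigma_I\sigma_{[m]\setminus I}$, and put
$$G_{I,\sigma}=\{\xi\in D_w\mid0\le t_n\le\tfrac34\}.$$
Let $\xi^+$ and $\xi^-$ be the endpoints with $t_n=0$ and $t_n=\frac34$, respectively. On $D_w$, the function $t_n$ has slope $\pm2^{n+1}$. So $G_{I,\sigma}$ has distance at least $2^{-n-3}>\eta$ from both ends of $D_w\subseteq D_{\sigma_I}$.

By (3), the values at $(\xi^+,\mathbf 1_I)$ and $(\xi^-,\mathbf 1_I)$ are $\lambda^*+4\gamma$ and $\lambda^*-5\gamma$. The second claim follows from the perturbation bound.

*Optimality.* At $(\xi,\mathbf 1_I)$, the stage in position $i$ of the order given by $I$ chooses between successors of values $a_{i-1}$ and $b_{i-1}$. On $D_w$, the function $t_{i-1}$ has slope $\pm2^i$ and the sign prescribed by $w_i$. For $\xi\in G_{I,\sigma}$, the successor selected by $\sigma$ is thus better by
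$$8^{1-i}|t_{i-1}|\ \ge\ 8^{1-i}\cdot2^i\cdot2^{-n-3}\ =\ 2^{-2i-n}\ \ge\ 8^{-n}\ =\ 128\gamma.$$
It is therefore still the better successor at $\mathit{val}$. So the optimal values at $\mathit{val}$ solve the linear equations of $\sigma$. These equations have a unique solution, since absorption is almost sure. This proves the first claim. ∎

### A.3 Removing cycles with a fixed number of parameters

**Simulating the coins.** Take states $d_0,\dots,d_{2m}$ and $d'_0,\dots,d'_{2m-1}$, and start in $d_0$.

- In $d_i$, stop with outcome $i$ with probability $2^{i-2m-1}\eta^{(2m-i)^2}\le\frac12$. If $i<2m$, move to $d'_i$ with probability $\frac12$. With the remaining probability, return to $d_0$.
- In $d'_i$, move to $d_{i+1}$ with probability $u$, and to $d_0$ with probability $1-u$.

A single pass from $d_0$ stops with outcome $i$ with probability $2^{-2m-1}\mu_i(u)$. So the process stops almost surely, and its outcome lies in $H$ with probability $\pi_H(u)$. Direct the outcomes in $H$ to one successor of the simulated coin, and all others to the second. The gadget is simple, and its constants have polynomial bit-size. As $\mathcal N_m$ uses $O(m)$ copies, its size is $O(m^2)$.

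**Proof of Lemma 13.** The intervals $J_j=(\eta^{4(m-j)+2},\,\eta^{4(m-j)})$, for $j\in[m]$, are pairwise disjoint. For $u\in J_j$ put
$$r=u/\eta^{4(m-j)+1}\in(\eta,1/\eta),\qquad\xi_j(u)=\frac r{1+r}.$$
The map $\xi_j$ is continuous and strictly increasing, and its image contains $[\eta,1-\eta]$. Define $J_{j,w}=\xi_j^{-1}(D_w)$. These open intervals are pairwise disjoint.

On $J_j$ we have $\mu_{i+1}/\mu_i=r\,\eta^{2(i-2j+1)}$. This ratio equals $r$ for $i=2j-1$, is below $\eta$ for $i\ge2j$, and is above $1/\eta$ for $i\le2j-2$. Summing two geometric series gives
$$\sum_{i\notin\{2j-1,2j\}}\mu_i\ \le\ \frac\eta{1-\eta}\,(\mu_{2j-1}+\mu_{2j}).$$
So the outcome lies outside $\{2j-1,2j\}$ with probability at most $\eta$. Conditioned on lying inside, it equals $2j$ with probability $\xi_j(u)$.

Consequently, the simulated instantiation $(x,y)$ is within distance $\eta$ of $(\xi_j(u),\mathbf 1_{\{j\}})$, and the prepended coin succeeds with probability at least $1-\eta$. That coin multiplies the values of all schedulers by the same positive factor, and lowers them by at most $\eta<\gamma$. By Lemma 11, the closed interval $\xi_j^{-1}(G_{\{j\},\sigma})$ has the required properties. ∎

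For Lemma 14 we need a quantitative form of the criterion from [1, 2]. We include a proof in order to have an explicit bound.

**Lemma 20.** *Let $f,g\in\mathbb Z[u]$ be non-zero and coprime over $\mathbb Q$, with $f(0)=0$. Let their degrees be at most $d$, and their coefficients at most $H$ in absolute value. Then $f+pg$ is irreducible over $\mathbb Q$ for every prime $p>(6H^2)^d$.*

*Proof.* We may assume that $d=\max(\deg f,\deg g)\ge1$. Coprimality gives $g(0)\ne0$. As $p>H$, the polynomial $f+pg$ has degree $d$ and a non-zero constant term. It therefore suffices to treat its reversal $\hat f+p\hat g$, where $\hat f=u^df(1/u)$ and $\hat g=u^dg(1/u)$. These two polynomials are coprime, and $\deg\hat f<\deg\hat g=d$.

Suppose that $\hat f+p\hat g$ is reducible. By Gauss's lemma, it equals $q_1q_2$ for non-constant $q_1,q_2\in\mathbb Z[u]$. Its leading coefficient is $pg(0)$. So $p$ divides the leading coefficient of one factor, say $q_2$, and the leading coefficient $c$ of $q_1$ satisfies $|c|\le H$.

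Let $\alpha$ be a complex root of $q_1$. Cauchy's root bound for $\hat f+p\hat g$ gives $|\alpha|\le1+(p+1)H/p\le3H$. By coprimality $\hat g(\alpha)\neq0$, and so
$$0<|\hat g(\alpha)|=\frac{|\hat f(\alpha)|}p\le\frac{dH(3H)^{d-1}}p\le\frac{(6H)^d}p<1.$$
The resultant of $q_1$ and $\hat g$ is $c^d\prod_\alpha\hat g(\alpha)$, where $\alpha$ ranges over the roots of $q_1$ with multiplicity. It is a non-zero integer of absolute value at most $(6H^2)^d/p<1$, a contradiction. ∎

**Proof of Lemma 14.** Write $f_\sigma=g/h$ with $g,h\in\mathbb Z[u]$ coprime over $\mathbb Q$. By Lemma 13, $g\ne0$. Since $f_\sigma(u)\to0$ as $u\to0$, we have $g(0)=0$.

The determinants in the proof of Lemma 2 have degree $O(m^2)$. After clearing denominators, their coefficients have bit-size polynomial in $m$, uniformly in $\sigma$. This remains true after cancelling common factors. Indeed, the coefficients of a factor in $\mathbb Z[u]$ of a non-zero integer polynomial $\phi$ are at most $2^{\deg\phi}\|\phi\|_2$ in absolute value [16].

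Let $b=1/\lambda^*=2^{n+1}$. The polynomials $bg$ and $bg-h$ satisfy the hypotheses of Lemma 20, with $d$ and $\log H$ polynomial in $m$ and independent of $\sigma$. By Bertrand's postulate, there is a prime $p>\max\{(6H^2)^d,1/\gamma\}$ of polynomial bit-size. Put
$$\lambda_m=\lambda^*\cdot\frac p{p+1}.$$
Then $|\lambda_m-\lambda^*|\le\gamma$. Every point of $Z_\sigma(\lambda_m)$ solves $f_\sigma=\lambda_m$, and so is a root of
$$b(p+1)g-ph=bg+p\,(bg-h).$$
By Lemma 20, this polynomial is irreducible over $\mathbb Q$. ∎

### A.4 Removing cycles approximately

**Proof of Theorem 19.** Choose $L\in\mathbb N$, and then $\delta\in(0,1)$ a power of two, such that
$$|X|\,|\Sigma|\,|S|\,2^{-L}\le\varepsilon/2,\qquad|X|\,\delta\,2^L\le\varepsilon/2.$$
Both $L$ and $\log(1/\delta)$ can be taken polynomial. A *cell* is an open dyadic interval of length $2^{-L}$ in $(0,1)$. Call an instantiation *good* if, for each of its coordinates $x$, the numbers $x$ and $x+\delta$ lie in a common cell. The instantiations that are not good have volume at most $\varepsilon/2$.

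*Step 1: from circuits to pMDPs.* A *max-circuit* has rational polynomials of degree at most two at its leaves. Its gates compute the sum of two inputs, the maximum of two inputs, or a positive rational multiple of one input.

Given such a circuit, we build a simple acyclic pMDP. For each gate, computing $\varphi$ say, it has a state with $\mathit{maxsol}$ equal to $\frac12+\kappa\varphi$ for some rational $\kappa>0$. Leaves are handled by Lemma 3. Mixing with a fair coin lowers $\kappa$ to any smaller positive rational, so we may assume that both inputs of a gate have the smaller of their two factors. A maximum is then a non-deterministic choice. A sum is a uniform random choice, and halves $\kappa$. Multiplication by $c$ needs no new state, and replaces $\kappa$ by $\kappa/c$. Each $\kappa$ is a product of factors along one path of the circuit, so the translation takes polynomial time.

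*Step 2: approximating $\pm t_\ell$.* Let $\xi$ be $x$ or $x+\delta$ for a parameter $x$, and consider instantiations with $\xi\in[0,1]$. Let $N>L$, to be fixed below. The functions $a_i,b_i,c_i$ of Lemma 10, for $i\le N$, are computed by a max-circuit with $O(N)$ gates.

Put $e_i=a_i+b_i$. From $e_{i+1}=a_{i+1}+e_i/4+c_i/8$ we obtain, for $\ell\le L$,
$$-e_\ell=\sum_{i=\ell}^{N-1}4^{i+1-\ell}\big(a_{i+1}+\tfrac{c_i}8\big)-4^{N-\ell}e_N.$$
By Lemma 10, $e_N$ is within $8^{-N}$ of the quadratic polynomial $2^{1-N}(1-\xi(1-\xi))$. Substituting this polynomial turns the last term into a leaf. So a max-circuit computes $-e_\ell$ with error at most $4^{-\ell}2^{-N}$. Since
$$t_\ell=8^\ell(2a_\ell-e_\ell),\qquad-t_\ell=8^\ell(2b_\ell-e_\ell),$$
max-circuits compute both $t_\ell$ and $-t_\ell$ with error at most $2^{\ell-N}$.

*Step 3: reading digits.* For $\ell\ge1$, the slope of $t_\ell$ on consecutive dyadic intervals of length $2^{-\ell}$ alternates between $-2^{\ell+1}$ and $2^{\ell+1}$, starting with the negative value. At a good instantiation, the $\ell$-th binary digit of $x$ and its complement, for $\ell\le L$, are therefore
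$$\frac12\pm\frac{t_\ell(x+\delta)-t_\ell(x)}{2^{\ell+2}\delta}.$$
By Step 2, max-circuits compute both with error at most $2^{-N}/\delta$.

*Step 4: deciding membership.* The *rounding* of an instantiation moves each coordinate to the centre of its cell. Given the first $L$ digits of each coordinate, linear programming decides in polynomial time whether the rounding lies in $R$ [18]. So we can construct, in polynomial time, a Boolean circuit of fan-in two for this predicate, with negations only at its inputs. Let $\Delta$ be its depth.

Replace each disjunction by $\max(v,v')$ and each conjunction by $\max(0,v+v'-1)$, and feed in the circuits from Step 3. Each such gate at most doubles the error. Fix a polynomially bounded $N>L$ with $2^{\Delta-N}/\delta\le\frac14$. At good instantiations, the output $\varphi$ is then within $\frac14$ of the correct Boolean value.

Apply Step 1 to $\varphi-\frac12$, and let $R'$ be the region $\{\mathit{maxsol}>\frac12\}$ of the resulting pMDP. A good instantiation lies in $R'$ exactly if its rounding lies in $R$.

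*Step 5: the rounding error.* Draw an instantiation uniformly, and round its coordinates one at a time. In each step, the coordinate being rounded is independent of the others. With the others fixed, membership in $R$ is determined by the signs of the $|\Sigma|$ polynomials in (1), which are now univariate of degree at most $|S|$. So membership is constant on all but at most $|\Sigma|\,|S|$ cells. Rounding therefore changes membership with probability at most $|X|\,|\Sigma|\,|S|\,2^{-L}\le\varepsilon/2$. Adding the instantiations that are not good gives $\mathrm{vol}(R\,\triangle\,R')\le\varepsilon$. ∎
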